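# Reliable Multilabel Ranking: The Complexity of Partial Abstention under Label Dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

In multilabel ranking with partial abstention, the learner selects some of the $m$ labels and ranks only these. For the rank loss, an optimal prediction is known to be efficiently computable when the labels are independent. We determine the complexity of the problem under arbitrary label dependence. With a strict budget on abstentions, the optimal risk can be approximated within a factor $\rho\ge 1+\varepsilon$ in time $m^{O_\varepsilon(1+\log m/\log 2\rho)}$. Under the Exponential Time Hypothesis, this exponent is optimal up to a constant factor. The problem therefore has a quasi-polynomial approximation scheme, but no polynomial-time $m^{o(1)}$-approximation. If the budget may be exceeded by any fixed fraction, there is a randomized polynomial-time approximation scheme. The same holds for linear and concave abstention penalties, although exact minimization is NP-hard already for linear ones. All algorithms use only pairwise marginals.

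## 1 Introduction

A classifier with a reject option may decline to answer when an error is likely (Chow 1970). If the prediction has many components, the learner can decline some of them and answer the others. Nguyen and Hüllermeier (2020) developed this idea for multilabel classification. In their framework, a partial prediction pays the usual loss on the labels it retains, plus a penalty for those it omits. The central task is to turn a distribution over labelings into a partial prediction of minimum expected loss.

For the rank loss, they solved this task in time $O(m\log m)$ when the labels are conditionally independent, and they named label dependence as a next step. Their later study of non-decomposable losses also assumes independence (Nguyen and Hüllermeier 2021). The restriction matters, because dependence is a main reason for predicting labels jointly. There are also grounds to hope that it can be removed: without abstention, sorting the labels by their marginal probabilities is optimal for every distribution (Dembczyński et al. 2012).

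In this paper, we remove the independence assumption and determine the computational price of doing so. The answer depends on how abstention is restricted.

- **Strict budget.** Approximation within a factor $\rho$, for $1+\varepsilon\le\rho\le m^c$ and a constant $c>0$, takes time
$$m^{\Theta(\log m/\log 2\rho)}.$$
The algorithm is deterministic (Theorem 1), and the lower bound assumes only the Exponential Time Hypothesis (Theorem 2). In particular, every constant factor greater than one takes time $m^{\Theta(\log m)}$.
- **Relaxed budget.** With $1+\delta$ times as many abstentions, the factor $1+\varepsilon$ is attainable in randomized polynomial time for all fixed $\varepsilon,\delta>0$ (Theorem 3).
- **Additive penalties.** Arbitrary penalties are as hard as strict budgets. Penalties of polynomial growth, including the linear and concave ones proposed by Nguyen and Hüllermeier, admit a randomized polynomial-time approximation scheme (Corollary 1).

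Section 2 recalls multilabel ranking. Section 3 introduces abstention and the tools shared by our algorithms. The three cases are treated in Sections 4–6, followed by related work in Section 7 and a conclusion in Section 8. Complete proofs are given in the supplementary material.

## 2 Multilabel Ranking

We identify the labels with $[m]=\{1,\dots,m\}$, where $m\ge2$. Fix a query instance, and let $\mathbf Y\in\{0,1\}^m$ be its random labeling. Label $u$ is relevant if $Y_u=1$. All probabilities are conditional on the query instance. Write
$$p_u=\Pr(Y_u=1),\qquad w(u,u')=\Pr(Y_u=0,\ Y_{u'}=1).$$

The rank loss counts the pairs in which an irrelevant label precedes a relevant one. The *risk*, or expected rank loss, of a sequence $v=(v_1,\dots,v_k)$ is therefore
$$R(v)=\sum_{1\le i<j\le k}w(v_i,v_j).$$

We have $w(u,u)=0$. Distinguishing the two values of $Y_h$ gives the triangle inequality
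$$w(u,u')\le w(u,h)+w(h,u')\qquad\text{for all labels }u,h,u'.\tag{1}$$

Moreover, $w(u,u')-w(u',u)=p_{u'}-p_u$. Hence any fixed set of labels is best ranked by decreasing marginal probability. In the algorithms, we number the labels so that $p_1\ge\dots\ge p_m$ and consider only increasing sequences.

## 3 Ranking with Abstention

A *partial ranking* is a sequence $v$ of $k$ distinct labels. It makes $a(v)=m-k$ abstentions.

### 3.1 Risk Minimization

For a budget $a\in\{0,\dots,m\}$, let
$$R^*(a)=\min\{R(v):a(v)\le a\}.\tag{2}$$
Deleting a label never increases the risk, so the minimum is attained by an increasing sequence of length $k=m-a$. The cases $k\le1$ are trivial and are excluded below.

For a penalty $f\ge0$, given as a table, the problem of Nguyen and Hüllermeier is to minimize
$$R(v)+f(a(v)).\tag{3}$$

Under independence, they show that an optimal selection consists of some labels from the top of the marginal order and some from the bottom. This structure fails under dependence. Let $1>p_1>p_2=p_3>p_4>0$, let $Y_1,Y_2,Y_4$ be independent, and let $Y_3=Y_2$. Then $R(1,4)>0=R(2,3)$.

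Our algorithms receive the matrix $w$ of an arbitrary distribution on $\{0,1\}^m$. Running times omit a polynomial factor in the bit length of the input numbers. Logarithms have base 2.

### 3.2 Local Upper Bounds

The risk couples every pair of positions. We replace it by upper bounds in which positions interact only through a few auxiliary labels, called *pivots*.

To avoid boundary cases, we add dummy labels. Integers $u\le0$ are always relevant, and integers $u>m$ are always irrelevant. An increasing sequence of length $k=m-a$ is extended by
$$v_t=t\quad(t\le0),\qquad v_t=t+a\quad(t>k).$$
The extension is increasing, and $w(v_i,v_j)=0$ for $i<j$ unless $i,j\in[k]$.

A *gadget* $G$ consists of:

- a finite interval $I_G\subset\mathbb Z$ that meets $[k]$, called its *span*;
- a set $E_G$ of pairs $i<j$ in $I_G$, which it *covers*;
- one or more pivots, each with a nonempty *home* interval inside $I_G$;
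- real functions $\varphi_{G,t}$, for $t\in I_G$, such that
$$\sum_{(i,j)\in E_G}w(v_i,v_j)\ \le\ \Phi_G(v,h):=\sum_{t\in I_G}\varphi_{G,t}(v_t,h).\tag{4}$$

Inequality (4) must hold for every assignment $h$ of labels to the pivots of $G$ and every assignment $v$ of labels to $I_G$, including unsorted assignments and those with repetitions.

A *system* is a finite family of gadgets, each with its own pivots. A pivot is *active* at $t$ if the span of its gadget contains $t$. The *width* of the system is the largest number of pivots active at one position. Its *stretch* is the largest ratio between the length of a gadget's span and the length of one of its homes.

Put $\Phi=\sum_G\Phi_G$. Let $\overline\Phi(v)$ be the expectation of $\Phi(v,h)$ when each pivot independently receives the label $v_t$, with $t$ uniform in its home.

**Lemma 1.** *For every set $E$ of pairs $i<j$ in $[k]$, one can construct a system covering $E$, with stretch at most $9$ and width at most $4+9d$. Here $d$ is the number of ranges $[2^b,2^{b+1})$ that contain the distance $j-i$ of some pair in $E$. The system satisfies*
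$$\overline\Phi(v)=\sum_{(i,j)\in E}\widehat w_v(i,j),$$
*where the numbers $\widehat w_v(i,j)\ge0$ do not depend on $E$ and*
$$\sum_{1\le i<j\le k}\widehat w_v(i,j)\le12R(v).$$

A system can be minimized by dynamic programming. For use in Section 5, we allow positions to remain empty and pivots to be restricted to lists.

For each $(t,u)\in[k]\times[m]$, let $\mathcal H(t,u)$ be a list of assignments to the pivots active at $t$. A *configuration* consists of a nonempty set $F\subseteq[k]$ of filled positions, an increasing sequence $(v_t)_{t\in F}$ in $[m]$, and a pivot assignment $h$. For every $t\in F$, the part of $h$ active at $t$ must belong to $\mathcal H(t,v_t)$. The value of a configuration is
$$\Psi=\sum_{G:\,I_G\cap F\ne\emptyset}\Big(\sum_{t\in I_G\cap F}\varphi_{G,t}(v_t,h)+\sum_{t\in I_G\setminus F}\min_{u\in U}\varphi_{G,t}(u,h)\Big).\tag{5}$$
Here $U=\{-\ell,\dots,m+\ell\}$, where $\ell$ is the length of the longest span. Pivots also take their labels from $U$.

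**Lemma 2.** *Suppose that every list has at most $N$ entries.*

1. *The value $\Psi$ is at least the total weight $w(v_i,v_j)$ of the covered pairs with $i,j\in F$.*
2. *If $(v_t)_{t\in F}$ is the restriction of an increasing sequence $v\in[m]^k$, then $\Psi\le\Phi(v,h)$.*
3. *Given $k'$, one can find a configuration of minimum value with $|F|\ge k'$, or report that none exists. The number of operations and evaluations of the $\varphi_{G,t}$ is polynomial in $N$, $m$, the number of pivots, and the total length of the spans.*

All functions $\varphi_{G,t}$ used below are explicit linear combinations of polynomially many entries of $w$.

## 4 The Case of a Strict Budget

The system of Lemma 1 needs a constant number of active pivots for each scale of distances. The next lemma shows that most scales can be omitted at a controlled cost.

**Lemma 3.** *Let $q\ge2$ be an integer. Let $E_q$ consist of the pairs in $[k]$ with $2^b\le j-i\le2^{b+1}$ for some $b\in\{0,q,2q,\dots\}$. Every sequence $v$ of length $k$ satisfies*
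$$R(v)\le4^q\sum_{(i,j)\in E_q}w(v_i,v_j).$$

This suffices for large approximation factors. For factors close to one, we replace the triangle inequality by a linearization of the risk around the pivots. Its error is controlled by neighboring terms alone, however the pivots are chosen.

**Lemma 4.** *For arbitrary labels $u_1,\dots,u_n$ and $h_1,\dots,h_n$,*
$$\begin{aligned}\sum_{j\ge i+2}w(u_i,u_j)\le{}&\sum_{j\ge i+2}\big[w(u_i,h_j)+w(h_i,u_j)-w(h_i,h_j)\big]\\&+5\sum_{i<n}\big[w(u_i,h_{i+1})+w(h_i,u_{i+1})+w(h_i,h_{i+1})\big].\end{aligned}$$

We apply this inequality to a hierarchy of blocks of positions. If the hierarchy is shifted at random in both position and scale, any given pair is unlikely to lie in neighboring blocks.

**Lemma 5.** *For every integer $q\ge1$, one can construct $2^{O(q)}m$ systems, each covering all pairs in $[k]$, with width $O(2^q\log m)$ and stretch $O(2^q)$. For every increasing sequence $v\in[m]^k$, at least one of these systems satisfies*
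$$\overline\Phi(v)\le(1+81/q)R(v).$$

Together, the lemmas give the upper bound.

**Theorem 1.** *Fix $\varepsilon\in(0,1]$. Given $w$, $a$, and $\rho\ge1+\varepsilon$, a deterministic algorithm finds a partial ranking with exactly $a$ abstentions and risk at most $\rho R^*(a)$ in time*
$$m^{O_\varepsilon(1+\log m/\log2\rho)}.$$

The algorithm keeps track of $O(1+\log m/\log 2\rho)$ labels at a time. To show that this is necessary, we split a satisfying assignment of a formula into parts and store each part at a different scale of a ranking.

A *test family* over a finite field $\mathbb F$ consists of a finite alphabet $S$, an integer $L$, and $T$ tests. Test $r$ has maps $g_{r,1},\dots,g_{r,L}:S\to\mathbb F$ and a nonempty set $A_r\subseteq\mathbb F^L$ of accepted words. For $x\in S^L$, put $g_r(x)=(g_{r,l}(x_l))_{l\le L}$. The *defect* of the family is
$$\Delta=\min_{x\in S^L}\frac1{TL}\sum_{r=1}^T\operatorname{dist}(g_r(x),A_r),$$
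where $\operatorname{dist}$ denotes Hamming distance.

**Lemma 6.** *There is a fixed finite field $\mathbb F$ with the following property. From a 3-CNF formula with $M$ clauses and an integer $\kappa\ge1$, one can construct a test family with $L=O(\kappa)$ and $|S|,T\le2^{O(\kappa+M/\kappa)}$, in time $2^{O(\kappa+M/\kappa)}$. Its defect is $0$ if the formula is satisfiable and at least $1/180$ otherwise.*

The proof adapts the tests of the Ligero protocol (Ames et al. 2017). The next lemma converts tests into a ranking problem. It uses the fact that an irrelevant label placed before $s$ relevant labels is charged $s$ times.

**Lemma 7.** *From a test family and an integer $B\ge2$, one can construct a distribution on*
$$m_0\le T|\mathbb F|^L+2T|S|B^L$$
*labels, a budget $a$, and a number $\nu\in(0,1]$ such that*
$$\Delta\le R^*(a)/\nu\le\Delta+2/B.$$
*The construction time and support size are polynomial in $m_0$. The probabilities are rationals with $O(\log m_0)$ bits.*

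We use the Exponential Time Hypothesis (ETH) in its equivalent form for the number of clauses (Impagliazzo, Paturi, and Zane 2001): for some $c_0>0$, satisfiability of 3-CNF formulas with $M$ clauses cannot be decided in time $O(2^{c_0M})$.

**Theorem 2.** *Assume ETH. There is a constant $c>0$ such that the following holds. Let $\rho:\mathbb N\to\{2,3,\dots\}$ be non-decreasing and computable in time polynomial in $m$, with $\rho(m)\le m^c$ for all large $m$. Then no algorithm always finds a partial ranking with at most $a$ abstentions and risk at most $\rho(m)R^*(a)$ in time*
$$O\big(m^{c\log m/\log\rho(m)}\big).$$
*This holds even if the entire distribution is given as a list of polynomially many labelings with their probabilities.*

Taking $\rho=2$ gives the lower bound $m^{\Omega(\log m)}$ for all smaller factors as well. Taking $\rho(m)=\max\{2,\lfloor m^{1/j}\rfloor\}$ for large fixed $j$ excludes polynomial-time $m^{o(1)}$-approximation. The same reduction applies to randomized algorithms under randomized ETH.

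## 5 The Case of a Relaxed Budget

The algorithm of Theorem 1 is quasi-polynomial because specifying a pivot takes about $\log m$ bits. A small surplus of abstentions reduces this to a constant number of bits on average. We spend the surplus on positions that lie too close to large groups of omitted labels.

**Lemma 8.** *Let $v\in[m]^{m-a}$ be increasing, and let $\delta\in(0,1]$. All but at most $\delta a$ positions $t\in[m-a]$ satisfy*
$$|v_{t'}-v_t|\le\frac3\delta|t'-t|\qquad\text{for all }t'\in\mathbb Z.\tag{6}$$

At such a position, the labels in the home of an active pivot make up a constant fraction of a known window around $v_t$. One of them is therefore likely to appear early in a random ordering of that window.

**Theorem 3.** *Let $\varepsilon,\delta\in(0,1]$. A randomized algorithm finds a partial ranking with at most $(1+\delta)a$ abstentions whose risk is at most $(1+\varepsilon)R^*(a)$ with probability at least $1/2$. Its running time is*
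$$m^{2^{O(1/\varepsilon)}\log(2/\delta)}.$$

The risk of a ranking can be computed exactly. Keeping the best of $j$ independent runs thus reduces the failure probability to at most $2^{-j}$.

## 6 The Case of Additive Penalties

We say that a non-decreasing penalty $f\ge0$ has *growth at most $d$* if
$$f(b)\le(b/a)^df(a)\qquad\text{for }1\le a\le b\le m.$$
Every nonnegative, non-decreasing concave penalty has growth at most one. This includes both penalties used by Nguyen and Hüllermeier, namely $f(a)=ca$ and $f(a)=cam/(m+a)$.

**Corollary 1.**

1. *For arbitrary penalties $f\ge0$, problem (3) can be approximated with the factor and running time of Theorem 1.*
2. *The lower bound of Theorem 2 holds for (3), even for non-decreasing penalties with values in $\{0,1\}$.*
3. *For every fixed $d$, problem (3) has a randomized polynomial-time approximation scheme for penalties of growth at most $d$.*

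Approximation is necessary even for the simplest penalty.

**Proposition 1.** *Minimizing (3) with $f(a)=ca$, where $c\in[0,1]$ is part of the input, is NP-hard. It has no fully polynomial-time approximation scheme unless $\mathrm P=\mathrm{NP}$. Both statements hold even if all marginals are equal and at most two labels are ever relevant together.*

## 7 Related Work

The closest work is that of Nguyen and Hüllermeier (2020; 2021), whose formulation we use and whose rank-loss algorithm assumes independence. Pillai, Fumera, and Roli (2013) studied multilabel abstention under a constraint on the effort of manual labeling, with the F-measure as the objective. With a linear penalty, (3) is an instance of generalized vertex cover and so has a 2-approximation (Hassin and Levin 2006). We know of no better earlier guarantee under arbitrary dependence.

Other forms of abstention in ranking lead to different problems. Cheng et al. (2010) and Ferrara et al. (2025) abstain on comparisons, and Pugnana and Ruggieri (2023) reject instances to improve the AUC. In rank aggregation, Kenyon-Mathieu and Schudy (2007) give an approximation scheme when all candidates are ranked. Jain and Thakur (2026) study the exact complexity of lowering a Kemeny score by deleting candidates.

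Trade-offs between running time and approximation factor are known for free games and dense constraint satisfaction (Aaronson, Impagliazzo, and Moshkovitz 2014; Manurangsi and Raghavendra 2017; Golowich 2026). Theorem 2 follows their general plan of reducing from satisfiability with a subexponential blow-up. The three tests in Lemma 6 are the proximity, quadratic, and linear tests of Ames et al. (2017). The use of algebraic geometry codes to avoid a logarithmic loss follows Ben-Sasson et al. (2017) and Rubinstein (2018).

Our algorithms draw on exhaustive sampling (Arora, Karger, and Karpinski 1999), well-separated pair decompositions (Callahan and Kosaraju 1995), randomly shifted hierarchies (Arora 1998), and min-wise sampling (Broder et al. 2000). Lemma 4 uses the square inequality that underlies negative-type inequalities for cuts. Lemma 8 is the usual covering argument for the one-dimensional maximal inequality.

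## 8 Conclusion

Label dependence has no effect on the best order of a given set of labels, but it changes the complexity of choosing that set. For strict budgets and arbitrary penalties, we have determined the trade-off between time and approximation up to a constant in the exponent, assuming ETH. For relaxed budgets and concave penalties, near-optimal prediction is possible in polynomial time without any assumption on the dependence.

These results concern worst-case complexity, and the exponents of the approximation schemes are too large for direct use. It remains open whether Theorem 3 can be derandomized and whether its exponent can be made independent of $\varepsilon$ and $\delta$.

---

# Supplementary Material

## A Proof of Lemma 1

A *triangle gadget* has a single pivot $h$ and
$$\Phi_G(v,h)=\sum_{(i,j)\in E_G}\big[w(v_i,h)+w(h,v_j)\big].$$
Each term involves only one position, and (1) gives (4).

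Assign each pair $(i,j)\in E$ to a triangle gadget as follows.

- If $j-i\le3$, use the gadget with span $[i,i+3]$ and home $\{i\}$.
- Otherwise, let $s\ge1$ be the power of two with $4s\le j-i<8s$, and let $b$ be the integer with $i\in(bs,(b+1)s]$. Use the gadget with span $(bs,(b+9)s]$ and home $((b+2)s,(b+3)s]$.

Keep only gadgets that receive a pair. There are $O(m)$ of them, with spans of length $O(m)$. A position lies in at most four spans of the first kind, and in at most nine spans for each value of $s$. This gives the claimed width and stretch.

Let $\widehat w_v(i,j)$ be the average of $w(v_i,v_t)+w(v_t,v_j)$ over the positions $t$ in the assigned home. It does not depend on $E$, and the formula for $\overline\Phi$ follows.

Now sum $\widehat w_v$ over all pairs in $[k]$. Pairs of the first kind have $\widehat w_v(i,j)=w(v_i,v_j)$ and contribute at most $R(v)$. For pairs of the second kind, every home position $t$ satisfies
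$$s<t-i<3s,\qquad s<j-t<7s.$$

A fixed term $w(v_i,v_t)$ therefore occurs as a first summand for at most two values of $s$. For each, it occurs for at most $4s$ choices of $j$, with coefficient $1/s$. The first summands contribute at most $8R(v)$.

A fixed term $w(v_t,v_j)$ occurs as a second summand for at most three values of $s$. Given $s$, the position $t$ determines $b$, which leaves at most $s$ choices of $i$. The second summands contribute at most $3R(v)$. The total is at most $12R(v)$. ∎

## B Proof of Lemma 2

Fix a gadget $G$ occurring in (5), and fill each empty position of its span with a label attaining the corresponding minimum. The term of $G$ then equals $\Phi_G(v',h)$ for the resulting assignment $v'$. By (4) and $w\ge0$, it is at least the weight of the pairs in $E_G$ with both ends in $F$. Summing over $G$ proves part 1.

In part 2, the term of $G$ in (5) is at most $\Phi_G(v,h)$. The omitted gadgets satisfy $\Phi_G(v,h)\ge0$ by (4). Hence $\Psi\le\Phi(v,h)$.

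For part 3, write $\varphi^{\min}_{G,t}(h)=\min_{u\in U}\varphi_{G,t}(u,h)$. Build a directed acyclic graph with a source and nodes $(t,u,h,j)$, where $h\in\mathcal H(t,u)$ and $j\in[k]$. Such a node means that $t$ is the $j$th filled position and holds label $u$.

Join the source to every node with $j=1$. Join $(t,u,h,j)$ to $(t',u',h',j+1)$ whenever $t<t'$, $u<u'$, and $h,h'$ agree on the pivots active at both positions. Give this arc the cost
$$\sum_{G:\,t'\in I_G}\big(\varphi_{G,t'}(u',h')-\varphi^{\min}_{G,t'}(h')\big)+\sum_{G:\,t'\in I_G,\ t\notin I_G}\ \sum_{\tau\in I_G}\varphi^{\min}_{G,\tau}(h').$$
For arcs from the source, omit the condition $t\notin I_G$.

Spans are intervals, so the nodes of a path whose positions lie in a given span are consecutive. Each pivot thus keeps one label along the path. Each gadget that the path meets enters the second sum exactly once. Consequently, paths from the source correspond to configurations, apart from pivots that do not affect (5), and the cost of a path is $\Psi$.

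It remains to find a shortest path to a node with $j\ge k'$. The graph is acyclic and has at most $m^3N+1$ nodes. ∎

## C Proof of Lemma 3

Put $W_g=\sum_{t=1}^{k-g}w(v_t,v_{t+g})$, with $W_g=0$ for $g\ge k$. By (1),
$$W_{g+g'}\le W_g+W_{g'}.$$
For $b\ge0$, define
$$V_b=\frac12\sum_{g=2^b}^{2^{b+1}-1}(W_g+W_{g+1}).$$
Subadditivity gives
$$V_{b+1}=\sum_{g=2^b}^{2^{b+1}-1}\Big(\frac{W_{2g}}2+W_{2g+1}+\frac{W_{2g+2}}2\Big)\le2\sum_{g=2^b}^{2^{b+1}-1}(W_g+W_{g+1})=4V_b.$$

Since $R(v)=W_1/2+\sum_bV_b$ and $W_1/2\le V_0$, we obtain
$$R(v)\le\Big(1+\sum_{i=0}^{q-1}4^i\Big)\sum_{q\mid b}V_b\le4^q\sum_{q\mid b}V_b.$$
For $q\ge2$, the ranges $[2^b,2^{b+1}]$ with $q\mid b$ are disjoint. The last sum is therefore at most the weight of $E_q$. ∎

## D Proof of Lemma 4

Both sides are linear in the distribution. It suffices to consider a single labeling $y$, for which $w(u,u')=(1-y_u)y_{u'}$.

Put $e_i=y_{u_i}-y_{h_i}\in\{-1,0,1\}$. Then
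$$w(u_i,u_j)-w(u_i,h_j)-w(h_i,u_j)+w(h_i,h_j)=-e_ie_j.$$
Let $X$ be the sum multiplied by $5$ in the statement. It is a nonnegative integer, and we must show that
$$-\sum_{j\ge i+2}e_ie_j\le5X.\tag{7}$$

Suppose that $e_i,e_j\ne0$ and $j\ge i+2$. One of $u_i,h_i$ is irrelevant, and one of $u_j,h_j$ is relevant. Walk from the former through $h_{i+1},\dots,h_{j-1}$ to the latter. Some step leads from an irrelevant label to a relevant one. This step contributes $1$ to a summand of $X$ with index in $[i,j-1]$.

If $X=0$, there is no such pair, and the left side of (7) is zero.

Suppose that $X\ge1$, and let $r$ be the number of nonzero $e_i$. Apply the walk to successive members of the first, third, fifth, and later odd-numbered nonzero indices. The resulting index ranges are disjoint, so $X\ge\lceil r/2\rceil-1$. Thus $r\le2X+2$, and
$$\begin{aligned}-\sum_{j\ge i+2}e_ie_j&=\frac{r-(\sum_ie_i)^2}2+\sum_{i<n}e_ie_{i+1}\\&\le\frac r2+\max\{r-1,0\}\le3X+2\le5X.\end{aligned}$$
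∎

## E Proof of Lemma 5

**Block gadgets.** Let an interval be divided into consecutive cells $C_1,\dots,C_n$ of equal length $s$. Introduce a pivot $h_i$ with home $C_i$ for each cell. Write $w(C,h)=\sum_{t\in C}w(v_t,h)$, and define $w(h,C)$ and $w(C,C')$ in the same way. Set
$$\begin{aligned}\Phi_G={}&\sum_{j\ge i+2}\big[s\,w(C_i,h_j)+s\,w(h_i,C_j)-s^2w(h_i,h_j)\big]\\&+5\sum_{i<n}\big[s\,w(C_i,h_{i+1})+s\,w(h_i,C_{i+1})+s^2w(h_i,h_{i+1})\big].\end{aligned}$$
This has the additive form in (4), with the terms that involve only pivots assigned to any one position.

Apply Lemma 4 with $u_i=v_{t_i}$, where the $t_i$ are independent and uniform in $C_i$. Taking expectations and multiplying by $s^2$ gives
$$\sum_{j\ge i+2}w(C_i,C_j)\le\Phi_G.$$
Hence $G$ is a gadget covering the pairs in distinct, non-adjacent cells. With independent uniform pivots, its expectation is
$$\sum_{j\ge i+2}w(C_i,C_j)+15\sum_{i<n}w(C_i,C_{i+1}).\tag{8}$$

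**The hierarchy.** Choose $\theta\in[q]$, and put $s_l=2^{\theta+(l-1)q}$. Let $d\ge1$ be the least index with $s_d\ge k$, so that $s_d\le2^qk$. Choose $\sigma\in\{0,\dots,s_d-1\}$. For $l\in[d]$, the cells of level $l$ are the intervals
$$(\sigma+bs_l,\ \sigma+(b+1)s_l],\qquad b\in\mathbb Z.$$

Call a pair in $[k]$ *critical* if its ends lie in adjacent cells at some level. The system for $(\theta,\sigma)$ has three parts.

1. For each $i\in[k]$, take a triangle gadget (Appendix A) with home $\{i\}$ whose span is the level-1 cell of $i$. It covers the pairs $(i,j)$ with $j>i$ in this cell.
2. For each cell of level $l\ge2$ that meets $[k]$, take the block gadget on its $2^q$ subcells.
3. Take the system of Lemma 1 for the critical pairs.

A pair within a level-1 cell is covered by part 1. For any other pair, consider the highest level at which its ends lie in different cells. If these cells are adjacent, the pair is covered by part 3. Otherwise the level is below $d$, because $[k]$ meets at most two consecutive cells of level $d$. The pair is then covered by part 2. No pair is covered twice by parts 1 and 2 together.

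The width is at most $2^qd+O(\log m)=O(2^q\log m)$, and the stretch is at most $\max\{2^q,9\}$. There are $O(m)$ gadgets, with spans of length $O(2^qm)$.

The expectation of part 1 equals the weight of the pairs it covers. By (8) and Lemma 1,
$$\overline\Phi(v)\le R(v)+\sum_{(i,j)\text{ critical}}\big[15w(v_i,v_j)+\widehat w_v(i,j)\big].\tag{9}$$

**Averaging.** Choose $\theta$ uniformly, and then choose $\sigma$ uniformly. Each power of two is a cell length with probability at most $1/q$.

Consider a pair at distance $g$. It can lie in adjacent cells of length $s$ only if $s>g/2$. Given that $s$ is a cell length, its ends are separated with probability at most $\min\{1,g/s\}$. The pair is therefore critical with probability at most
$$\frac1q\sum_{b:\,2^b>g/2}\min\{1,g/2^b\}\le\frac3q.$$

The average of (9) is thus at most $R(v)+(3/q)(15+12)R(v)$. At least one of the at most $q2^qk$ choices of $(\theta,\sigma)$ satisfies this bound. ∎

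## F Proof of Theorem 1

Let $v^*$ be an optimal increasing sequence of length $k=m-a$. We use Lemma 2 with $k'=k$ and with lists containing all pivot assignments. For a system of width $n$, the lists have at most $|U|^n$ entries. By part 2 of that lemma, the minimum value satisfies
$$\Psi\le\min_h\Phi(v^*,h)\le\overline\Phi(v^*).\tag{10}$$

Suppose first that $\rho\ge192$. Put $q=\lfloor\log_4(\rho/12)\rfloor\ge2$, and apply Lemma 1 to $E_q$. The resulting system has width $O(1+\log m/q)$, and $|U|=O(m)$. Let $v$ be the sequence found. By Lemma 3, part 1 of Lemma 2, and (10),
$$R(v)\le4^q\Psi\le12\cdot4^qR(v^*)\le\rho R^*(a).$$
Since $q=\Omega(\log2\rho)$, the running time is as claimed.

Suppose now that $\rho<192$. Put $q=\lceil81/\varepsilon\rceil$, solve all systems of Lemma 5, and return the sequence of least risk. Each system covers all pairs, so its solution satisfies $R(v)\le\Psi$. By (10), one solution has risk at most $(1+\varepsilon)R^*(a)$. The running time is $m^{2^{O(1/\varepsilon)}\log m}$. This has the claimed form because $\log2\rho$ is bounded. ∎

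## G Proof of Lemma 6

We use the following result on algebraic geometry codes (Shum et al. 2001; see Rubinstein 2018, Theorem 2.4).

> There is a finite field $\mathbb F$ such that, for every $\kappa$, there are linear codes $\mathcal C,\mathcal C'\subseteq\mathbb F^L$ with $L=O(\kappa)$ and the following properties. Both have minimum distance at least $L/10$. Every vector in $\mathbb F^\kappa$ is the prefix of a word in $\mathcal C$. The entrywise product $z*z'$ of any $z,z'\in\mathcal C$ belongs to $\mathcal C'$. Encoding and membership testing take polynomial time.

**Equations.** Repeat literals if necessary, so that each clause has three literal occurrences. For each occurrence $o$, introduce unknowns $t_o,f_o\in\mathbb F$ and the product equation $t_of_o=0$. Add the following linear equations.

- For each clause, its three unknowns $t_o$ sum to $1$.
- For consecutive occurrences $o,o'$ of a variable, $f_o=f_{o'}$ if their signs agree, and $f_o+f_{o'}=1$ otherwise.

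A satisfying assignment gives a solution: let $f_o$ indicate that the literal is false, and let the $t_o$ indicate one true literal in each clause.

Conversely, in any solution, complementary literals cannot both have $f_o=0$. Each clause has an occurrence with $t_o\ne0$, and hence with $f_o=0$. Making these literals true satisfies the formula.

Put $n=\lceil4M/\kappa\rceil$. Arrange the unknowns in a $2n\times\kappa$ matrix $Z$ so that the product equations read
$$Z_{ij}Z_{n+i,j}=0\qquad(i\le n,\ j\le\kappa).$$
Unused entries are extra unknowns, subject only to these product equations. Arrange the at most $4M$ linear equations in an $n\times\kappa$ array, padded with the equation $0=0$.

**Tests.** Let $S=\mathbb F^{2n}$. An element of $S^L$ is a $2n\times L$ matrix $X$, with rows $X_i$. For each triple $(\alpha,\beta,\xi)\in\mathbb F^{2n}\times\mathbb F^n\times\mathbb F^\kappa$, create three tests.

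1. The word is $\sum_i\alpha_iX_i$. The accepted set is $\mathcal C$.
2. The word is $\sum_{i\le n}\beta_i(X_i*X_{n+i})$. The accepted words are those of $\mathcal C'$ whose first $\kappa$ entries vanish.
3. Sum the linear equations, giving equation $(i,j)$ the coefficient $\beta_i\xi_j$. Write the result as $\sum_{i,j}Q_{ij}Z_{ij}=b$, and extend each row $Q_i$ to a word $\widehat Q_i\in\mathcal C$. The test word is $\sum_i\widehat Q_i*X_i$. The accepted words are those of $\mathcal C'$ whose first $\kappa$ entries sum to $b$.

In each test, entry $l$ of the word depends only on column $l$ of $X$. All accepted sets are nonempty, because products of words in $\mathcal C$ realize every prefix of length $\kappa$. There are $T=3|\mathbb F|^{3n+\kappa}$ tests. Enumerating their maps and accepted sets takes time $2^{O(\kappa+M/\kappa)}$.

**Completeness.** If the formula is satisfiable, extend the rows of a solution $Z$ to words of $\mathcal C$. Every test word is then accepted, so $\Delta=0$.

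**Soundness.** Suppose that the formula is unsatisfiable, but some $X$ has average distance below $L/180$. Then each of the three types of test has average distance below $L/60$.

Put $D(\alpha)=\operatorname{dist}(\alpha^\top X,\mathcal C)$. Linearity of $\mathcal C$ gives
$$D(\alpha)\le D(\alpha')+D(\alpha-\alpha').$$
Averaging over $\alpha'$ shows that $D(\alpha)<L/30$ for every $\alpha$.

Let $e(\alpha)$ be $\alpha^\top X$ minus its unique nearest codeword. For $\zeta\in\mathbb F$, the vector
$$e(\alpha+\zeta\alpha')-e(\alpha)-\zeta e(\alpha')$$
belongs to $\mathcal C$ and has weight below $L/10$. It is therefore zero, so $e$ is linear.

A coordinate of $e$ that is not identically zero is nonzero for at least half of all $\alpha$. The average weight of $e(\alpha)$ is below $L/60$, so there are fewer than $L/30$ such coordinates. Replacing each row of $X$ by its nearest codeword thus gives a matrix $\widetilde X$ that differs from $X$ in fewer than $L/30$ columns.

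The words of types 2 and 3 computed from $\widetilde X$ belong to $\mathcal C'$. Since the formula is unsatisfiable, the first $\kappa$ columns of $\widetilde X$ violate an equation.

- If they violate a product equation, the type-2 word is rejected for at least half of all $\beta$.
- If they violate a linear equation, the array of residuals is nonzero. Its bilinear form is then nonzero for at least a quarter of all $(\beta,\xi)$, and the corresponding type-3 words are rejected.

A rejected word of $\mathcal C'$ has distance at least $L/10$ from the accepted set. The corresponding word computed from $X$ therefore has distance greater than $L/10-L/30=L/15$. Hence one of the two types has average distance greater than $L/60$, a contradiction. ∎

## H Proof of Lemma 7

**Labels.** Create $T+L$ groups of labels, in the following order.

- For $r=1,\dots,T$, the $r$th *test group* has one label for each value $z\in A_r$.
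- For $l=1,\dots,L$, the $l$th *storage group* has $s_l=TB^l$ labels for each value $x_l\in S$.

The number $m_0$ of labels satisfies the stated bound. Put $k=T+\sum_ls_l$ and $a=m_0-k$.

Call a partial ranking *consistent* if it chooses one value in each group, consists of all labels of the chosen values, and lists the groups in order. Every consistent ranking has length $k$.

**Labelings.** We define weighted labelings of two kinds and normalize the weights at the end.

For each group and each of its values, there is an *exclusion labeling* of weight $TL$. Its relevant labels are those of all earlier groups and those of the given value in the given group.

For each test $r$, value $z\in A_r$, and index $l\in[L]$, there is a *comparison labeling* of weight $1/s_l$, defined as follows.

- The label of value $z$ in test group $r$ is irrelevant. All other test labels are relevant.
- The storage groups before $l$ are relevant, and those after $l$ are irrelevant.
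- In storage group $l$, a label of value $x_l$ is relevant exactly when $g_{r,l}(x_l)\ne z_l$.

**Inconsistent rankings.** Suppose that a ranking places $u$ before $u'$, where $u$ belongs to a later group than $u'$, or to a different value of the same group. In the exclusion labeling for the value of $u'$, the label $u$ is irrelevant and $u'$ is relevant. The weighted loss is then at least $TL$.

If there is no such pair, the ranking lists the groups in order and uses at most one value from each. If its length is at least $k$, it must be consistent. Every inconsistent ranking within the budget therefore has weighted loss at least $TL\ge TL\Delta$.

**Consistent rankings.** Let the chosen values be $z^1,\dots,z^T$ and $x_1,\dots,x_L$. The exclusion labelings cause no loss. Neither does a comparison labeling $(r,z,l)$ with $z\ne z^r$.

For the comparison labeling $(r,z^r,l)$, every wrongly ordered pair begins at the selected label of test group $r$. The number of these pairs is
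$$(T-r)+\sum_{l'<l}s_{l'}+s_l\,\mathbf 1\big[g_{r,l}(x_l)\ne z^r_l\big].$$
The first two terms together are at most
$$T(1+B+\dots+B^{l-1})\le2s_l/B.$$

Multiplying by $1/s_l$ and summing over $r$ and $l$, the weighted loss is
$$\sum_r\operatorname{dist}(g_r(x),z^r)$$
plus a number between $0$ and $2TL/B$. The minimum of the displayed sum is $TL\Delta$. The optimal weighted loss within the budget thus lies between $TL\Delta$ and $TL(\Delta+2/B)$.

Finally, divide all weights by their sum $W$, and put $\nu=TL/W\le1$. There are at most $m_0(L+1)$ labelings. Multiplying the original weights by $s_L$ gives integers bounded by a polynomial in $m_0$. This proves the claims about size and construction time. ∎

## I Proof of Theorem 2

We first fix a large absolute integer $K\ge2$ and then a small constant $c\le1/K$. Suppose that an algorithm as in the statement exists. Consider a formula with $M$ clauses, where $M$ is sufficiently large.

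**Parameters.** Write $\lambda(\mu)=\lfloor\log\rho(2^\mu)\rfloor\ge1$. Let $\mu$ be the least positive integer with
$$\mu^2\ge K^2M\lambda(\mu).$$
It exists because $\lambda(\mu)\le c\mu$ for large $\mu$. Put $m=2^\mu$ and $\lambda=\lambda(\mu)$. Since $\mu\ge K\sqrt M$, we may assume that $\lambda\le c\mu$.

Minimality of $\mu$ and monotonicity of $\rho$ give $(\mu-1)^2<K^2M\lambda$. Therefore
$$\frac{\mu^2}\lambda\le4K^2M,\qquad\mu\le\frac{c\mu^2}\lambda\le4cK^2M.\tag{11}$$

Choose $\kappa=\lceil\mu/(K\lambda)\rceil$ and $B=540\rho(m)$. Then
$$\frac M\kappa\le\frac\mu K,\qquad\kappa\lambda\le\frac\mu K+\lambda\le\frac{2\mu}K,\qquad\log B=O(\lambda).$$

**The instance.** Lemmas 6 and 7 produce an instance with
$$m_0\le2^{O(\kappa\lambda+M/\kappa)}=2^{O(\mu/K)}$$
labels. The implied constants are absolute, so we can fix $K$ such that $m_0\le m$.

Add $m-m_0$ labels that are always irrelevant, and keep the budget $a$. This leaves $R^*(a)$ unchanged. The new labels can be appended to any ranking at no cost, and restricting a ranking to the old labels increases neither its risk nor its number of abstentions.

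**The decision.** Run the assumed algorithm and compute the risk of its output. If the formula is satisfiable, this risk is at most
$$\rho(m)\cdot\frac{2\nu}B=\frac\nu{270}.$$
If the formula is unsatisfiable, the risk is at least $\nu/180$. We have thus decided satisfiability.

The total time is $2^{O(\mu)}+O(2^{c\mu^2/\lambda})$, apart from the evaluations of $\rho$, which we address below. By (11), this is $2^{O(cK^2M)}$ with an absolute implied constant. For sufficiently small $c$, it contradicts ETH.

It remains to ensure that $c$ does not depend on the degree of the polynomial time bound for $\rho$. For this purpose, the reduction can avoid evaluating $\rho$ altogether. Try all pairs of positive integers $(\mu,\lambda)$ with
$$\lambda\le c\mu,\qquad K^2M\le\mu^2/\lambda\le4K^2M.$$
There are polynomially many such pairs, and they include the pair chosen above. For each, use $B=540\cdot2^{\lambda+1}$, and stop the algorithm after $O(2^{c\mu^2/\lambda})$ steps. All size bounds above remain valid.

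Accept if some run returns a ranking within its budget whose risk is below $\nu/180$. This never happens for an unsatisfiable formula. For a satisfiable formula, it happens for the correct pair, because then $B\ge540\rho(m)$. The total time is still $2^{O(cK^2M)}$. ∎

## J Proof of Lemma 8

The function $g(t)=v_t-t$ is non-decreasing on $\mathbb Z$ and rises from $0$ to $a$. Call $t\in[k]$ *right-bad* if some $t'>t$ satisfies
$$g(t')-g(t)>\frac2\delta(t'-t).$$

Take the smallest right-bad position $t$ and such a $t'$. Record the interval $[t,t')$, and repeat with the right-bad positions that are at least $t'$. The recorded intervals are disjoint and cover all right-bad positions. The increments of $g$ across them sum to at most $a$, so their total length is at most $\delta a/2$.

Symmetrically, at most $\delta a/2$ positions $t$ have some $t'<t$ with $g(t)-g(t')>(2/\delta)(t-t')$. Every remaining position satisfies
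$$|v_{t'}-v_t|\le(1+2/\delta)|t'-t|\le\frac3\delta|t'-t|$$
for all $t'$. ∎

## K Proof of Theorem 3

Let $k=m-a$. If $k-\delta a\le1$, return a single label. This has risk zero and respects the relaxed budget. Otherwise, put $q=\lceil324/\varepsilon\rceil$ and process every system of Lemma 5 as follows.

**The lists.** Let the system have width $n$ and stretch $\Lambda$. Set
$$P=4m(7\Lambda/\delta)^n.$$
Give each pivot its own independent, uniformly random ordering of $U$. For a gadget $G$ and a label $u\in[m]$, define the window
$$J_G(u)=\{u'\in U:|u'-u|\le3|I_G|/\delta\}.$$
It has at most $7|I_G|/\delta$ elements.

The list $\mathcal H(t,u)$ contains the assignments to the pivots active at $t$ that satisfy two conditions.

- Each pivot of a gadget $G$ receives a label in $J_G(u)$.
- The product of the ranks of these labels is at most $P$. Each rank is taken within the window, under the ordering of that pivot.

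The number of $n$-tuples of positive integers with product at most $P$ is at most
$$\sum_{r_1,\dots,r_n\ge1}\Big(\frac P{r_1\cdots r_n}\Big)^2\le2^nP^2.$$
They can be enumerated in time polynomial in this bound. Since $n=O(2^q\log m)$ and $\Lambda=O(2^q)$, each list has size at most
$$m^{2^{O(1/\varepsilon)}\log(2/\delta)}.$$

**The algorithm.** Apply Lemma 2 with $k'=\lceil k-\delta a\rceil$. Among the rankings obtained from all systems, return one of least risk. If none is obtained, return any ranking of length $k$. The output always has at most $(1+\delta)a$ abstentions, and the running time is as claimed.

**The risk.** Let $v^*$ be an optimal increasing sequence of length $k$. By Lemma 5, there is a system, not depending on the random orderings, with
$$\overline\Phi(v^*)\le(1+\varepsilon/4)R(v^*).$$

For each pivot of this system, consider the labels $v^*_t$ with $t$ in its home. Assign to the pivot the first of these labels in its random ordering. Call the resulting assignment $h^*$. Its entries are independent and uniform on the respective sets of home labels, so
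$$\mathbb E\,\Phi(v^*,h^*)=\overline\Phi(v^*).$$

The system covers all pairs, so $\Phi(v^*,h^*)-R(v^*)\ge0$. By Markov's inequality,
$$\Phi(v^*,h^*)\le(1+\varepsilon)R(v^*)\tag{12}$$
with probability at least $3/4$. If $R(v^*)=0$, then (12) holds with probability one.

Let $F$ be the set of positions at which $v^*$ satisfies (6). Lemma 8 gives $|F|\ge k'$.

Fix $t\in F$ and a pivot active at $t$, with gadget $G$ and home $H$. By (6), the window $J=J_G(v_t^*)$ contains all $|H|$ home labels. Each other element of $J$ precedes all home labels with probability $1/(|H|+1)$. The expected rank of the chosen label within $J$ is therefore
$$1+\frac{|J|-|H|}{|H|+1}\le\frac{|J|}{|H|}\le\frac{7\Lambda}\delta.$$

The ranks for different pivots are independent, so their product has expectation at most $(7\Lambda/\delta)^n$. It exceeds $P$ with probability at most $1/(4m)$. By a union bound over $t\in F$, the triple $(F,v^*|_F,h^*)$ is a configuration with probability at least $3/4$.

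With probability at least $1/2$, this event and (12) both hold. Part 2 of Lemma 2 then shows that the minimum value is at most $(1+\varepsilon)R^*(a)$. By part 1, the risk of the ranking found is at most this value. ∎

## L Proof of Corollary 1

The optimum of (3) equals $\min_a[R^*(a)+f(a)]$, because $R^*(a)$ is attained with exactly $a$ abstentions.

For part 1, apply Theorem 1 to every $a$ and keep the best ranking. For an optimal $a$, the objective value is at most $\rho R^*(a)+f(a)$.

For part 2, use the instances in the proof of Theorem 2. Set $f(b)=0$ for $b\le a$ and $f(b)=1$ for $b>a$. The optimum of (3) lies between $\min\{R^*(a),1\}$ and $R^*(a)$. Since $\nu\le1$, the same threshold $\nu/180$ separates satisfiable from unsatisfiable formulas.

For part 3, choose $\delta\in(0,1]$ with $(1+\delta)^d\le1+\varepsilon$. Apply Theorem 3 to every $a$ and keep the best ranking. For an optimal $a$, the ranking $v$ found has $a(v)\le(1+\delta)a$. Monotonicity and the growth condition give $f(a(v))\le(1+\varepsilon)f(a)$. This also holds for $a=0$, since then $a(v)=0$. With probability at least $1/2$, we also have $R(v)\le(1+\varepsilon)R^*(a)$. ∎

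## M Proof of Proposition 1

We reduce from CLIQUE. Let a graph have vertex set $[m]$ and edge set $E$, and let $2\le k\le m$ be the target size. Put $H=2m^2$.

Give the indicator vector of each edge weight $1$, and the indicator vector of each vertex $u$ weight $H-\deg(u)$. Normalize by the total weight $W=mH-|E|$. Every label has marginal probability $H/W$, and for $u\ne u'$,
$$W\,w(u,u')=H-\mathbf 1[\{u,u'\}\in E].$$

Set $c=H(k-\tfrac12)/W$. Since $|E|\le H/2$, we have $c\le1$.

Consider a ranking of $j$ vertices that span $e$ edges. Its objective value (3), multiplied by $W$, is
$$H\binom j2-e+H\Big(k-\frac12\Big)(m-j)=\frac H2(j-k)^2-e+\text{const}.$$
Since $0\le e<H/2$, every minimizer has $j=k$ and spans as many edges as possible. It is a clique exactly when the graph has a clique of size $k$.

The scaled objective values are nonnegative integers of size $O(m^4)$. A sufficiently small relative error of order $m^{-4}$ therefore forces an exact minimizer. A fully polynomial-time approximation scheme would thus decide CLIQUE in polynomial time. ∎
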